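# Large Scale Nyström Regression without Squaring the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Roelofs, Venkataraman and Recht found that coordinate methods can need many more iterations for the Nyström method than for random features. They traced the gap to normal equations that are quadratic in the kernel. We show that the gap can be removed without changing the estimator. With $n$ examples, $p\le n$ landmarks and regularizers $\lambda,\gamma$, a randomized Gauss–Seidel iteration on a system that is linear in the kernel converges in $\widetilde O(n+1/\lambda+p/\gamma)$ steps of cost $O(p)$. The two condition numbers, which multiply in the normal equations, now add. The bound holds for every bounded kernel and every set of landmarks, with $O(n)$ memory and no preconditioner. It follows from a new rate for general quasi-definite systems. We also prove that no rule for choosing blocks removes the product from block coordinate descent on the normal equations.

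## 1 Introduction

The Nyström method and random features both replace a kernel machine on $n$ examples by a model with $p$ parameters. Their training costs differ. For random features with ridge parameter $\lambda\ge 1/n$, dual coordinate ascent needs a logarithmic number of passes over the features and stores only vectors. Nyström solvers with a comparable guarantee store a $p\times p$ matrix, which occupies 320 GB at $p=200{,}000$.

Tu et al. [TRVR16] avoid that matrix by running block coordinate descent on the Nyström normal equations, with a second ridge $\gamma$ on the landmark kernel matrix. They prove a bound of $\widetilde O(p/(\lambda\gamma))$ iterations, against $\widetilde O(1/\lambda)$ for random features and for the full kernel, and they observe a slowdown in experiments. Their explanation is that a factor of the kernel matrix cancels from the full normal equations and does not cancel from the Nyström ones. This suggests a question: *is the Nyström estimator itself harder to compute by coordinate updates, or are the normal equations to blame?*

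This paper shows that the normal equations are to blame. Keeping the dual variables as unknowns gives a nonsymmetric system that is linear in the kernel. We relax one data equation and one landmark equation at a time, and choose the landmark according to its squared residual. When $\lambda\ge1/n$ and $\gamma\ge p/n$, this reaches relative error $\epsilon$ with
$$O\big(np\log(n/\epsilon)\big)\ \text{kernel evaluations and operations, and}\ O(n)\ \text{memory}.$$
This is the cost of random features, and it is optimal up to the logarithm. Nothing is assumed about the spectrum of the kernel or the choice of landmarks. To our knowledge, no earlier linear-memory Nyström solver has such a guarantee.

The result is a special case of a theorem on quasi-definite linear systems. Their iteration count is at most that of coordinate descent on a Schur complement *plus* that of coordinate descent on the eliminated block, although the Schur complement is never formed. The proof uses a symmetry in the way sampling errors travel between coordinates.

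Finally, we give two complements. For random landmarks, a variant handles any smooth convex loss and runs in large distributed blocks. In the other direction, block coordinate descent on the normal equations can need polynomially many passes, however its blocks are chosen.

## 2 Background

This section fixes the optimization problem and the two linear systems that describe its solution.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and inequalities between vectors are entrywise. We put $\|x\|_G^2=x^{\mathsf T}Gx$. The symbol $\widetilde O$ hides logarithmic factors.

### 2.1 The Nyström system and its linear form

Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$. We are given examples $x_1,\dots,x_n$, labels $y\in\mathbb R^n$, and landmarks $z_1,\dots,z_p$ with $p\le n$. The landmarks need not be examples. Define
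$$K=[k(x_i,x_{i'})],\qquad K_{np}=[k(x_i,z_j)],\qquad K_{pp}=[k(z_j,z_{j'})].$$
For $\lambda,\gamma>0$, put $G=K_{pp}+\gamma I$ and $\widehat K=K_{np}G^{-1}K_{np}^{\mathsf T}$. The regularized Nyström problem of [TRVR16] is
$$\min_{\alpha\in\mathbb R^p}\ F(\alpha):=\frac1n\|K_{np}\alpha-y\|^2+\lambda\,\alpha^{\mathsf T}G\alpha .\tag{1}$$
We denote its minimizer by $\alpha_*$ and its value by $F_*$. The normal equations are
$$(K_{np}^{\mathsf T}K_{np}+n\lambda G)\,\alpha=K_{np}^{\mathsf T}y .\tag{2}$$
Introducing $\beta=(y-K_{np}\alpha)/(n\lambda)$ turns (2) into the equivalent system
$$\begin{pmatrix}n\lambda I&K_{np}\\-K_{np}^{\mathsf T}&G\end{pmatrix}\begin{pmatrix}\beta\\ \alpha\end{pmatrix}=\begin{pmatrix}y\\0\end{pmatrix}.\tag{3}$$

The statistically natural size of $\gamma$ is a constant times $p\lambda$. Risk analyses of the Nyström method [Bac13, AM15] ask that $\Delta:=\|K-\widehat K\|$ be at most of order $n\lambda$. For random landmarks, $\gamma$ contributes $2n\gamma/p$ to the bound on $\Delta$ (Lemma B.2).

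### 2.2 Related work

Falkon [RCR17] and Krill [DEF+23] solve (2) by preconditioned conjugate gradients. Falkon needs a sufficiently large random sample of landmarks, while Krill accepts any landmarks. Both take $O(p^3)$ time and $O(p^2)$ memory to build the preconditioner, and neither needs $\gamma>0$. Rathore et al. [RFY+24] cite these costs as a reason to prefer the full kernel.

EigenPro 3 and 4 [ABP23, AMPB24] and BLOKS [VMR+26] avoid the quadratic memory. EigenPro 4 is the closest to our method in design: it accumulates stochastic gradients at the landmarks and periodically projects them onto the model. We know of no bound for these methods that gives a logarithmic number of passes.

The recursive solvers of Dereziński and Sidford [DS25] have running times governed by averages of singular values. Applied to (3), they may well match our operation count up to polylogarithmic factors, but they store sketches of quadratic size. Our contribution is to reach this count with linear memory and a single loop.

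Several of our ingredients are known.

- Augmented systems such as (3) are classical, and the mean of our iteration is a form of the Arrow–Hurwicz method [BGL05].
- Sampling by squared magnitude appears in [CHW12, CJST19], and residual-weighted relaxation for positive definite systems in [Col26].
- Testing mean-square stability with a matrix of squared impulse responses is standard in control theory [LS02, BF20]. The symmetry we use is known there as reciprocity [Wil72].
- Our secondary result, Theorem 4.3, combines the dual ascent argument of [SZ13] with a tracking term in the style of [DH19].

The step we believe to be new is Lemma A.2, which bounds the matrix of squared impulse responses by the diagonal of a Schur complement.

## 3 Algorithms

We describe the iteration for a general system first, and then write it out for (3).

### 3.1 Gauss–Seidel for quasi-definite systems

Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times p}$ be symmetric with $A\succeq I$ and $C\succeq I$, and let $B\in\mathbb R^{n\times p}$. We wish to solve $Mw=g$, where
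$$M=\begin{pmatrix}A&B\\-B^{\mathsf T}&C\end{pmatrix},\qquad\text{with Schur complement}\qquad S:=A+BC^{-1}B^{\mathsf T}.$$
Any system of this shape with positive definite diagonal blocks can be rescaled to meet the normalization. Suppose we know numbers $s_i\ge S_{ii}$, and put $s=\sum_is_i$.

Write the residual at the current iterate as $Mw-g=(\rho,r)\in\mathbb R^n\times\mathbb R^p$, and define
$$q_i=\frac{s_i}{s},\qquad \pi_j=\frac1{2p}+\frac{r_j^2}{2\|r\|^2}.\tag{4}$$
If $r=0$, take $\pi$ uniform. Given a batch size $b$ and a step size $\eta$, draw $i_1,\dots,i_b\sim q$ and $j_1,\dots,j_b\sim\pi$ independently, and set
$$w\ \leftarrow\ w-\frac\eta b\sum_{l=1}^b\left(\frac{\rho_{i_l}}{q_{i_l}}\,e_{i_l},\ \frac{r_{j_l}}{\pi_{j_l}}\,e_{j_l}\right).\tag{5}$$
Only $r$ has to be maintained. Entries of $\rho$ are computed when they are needed.

### 3.2 Algorithm descriptions

**Square loss.** System (3) takes the form above with
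$$w=(\sqrt{n\lambda}\,\beta,\ \sqrt\gamma\,\alpha),\qquad A=I,\qquad B=\frac{K_{np}}{\sqrt{n\lambda\gamma}},\qquad C=\frac G\gamma,\qquad S=I+\frac{\widehat K}{n\lambda}.\tag{6}$$
Since $\widehat K\preceq K$ (Lemma B.1), we may take $s_i=1+1/(n\lambda)$, so $q$ is uniform. Define
$$N:=n+\frac1\lambda+p+\frac p\gamma .$$
For $b=1$, iteration (5) is the following.

> **Algorithm 1** (Nyström Gauss–Seidel). Set $\beta=0$, $\alpha=0$, $r=0$ and $\eta=1/(25N)$. Repeat:
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, and draw $j\sim\pi$ as in (4).
> 2. Evaluate the vectors $a=K_{np}^{\mathsf T}e_i$ and $c=Ge_j$.
> 3. Put $\delta=\frac\eta\lambda\,(n\lambda\beta_i+a^{\mathsf T}\alpha-y_i)$ and $\delta'=\frac{\eta\, r_j}{\gamma\pi_j}$.
> 4. Update $\beta_i\leftarrow\beta_i-\delta$, $\ \alpha_j\leftarrow\alpha_j-\delta'$, $\ r\leftarrow r+\delta a-\delta'c$.

Here $r=G\alpha-K_{np}^{\mathsf T}\beta$ throughout. This is a constant multiple of the scaled residual, so it defines the same $\pi$.

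**Smooth losses.** Now replace the $i$-th squared error in (1) by $\ell_i((K_{np}\alpha)_i)$, where $\ell_i\ge0$ is convex and $\ell_i'$ is 2-Lipschitz. Put $\psi_i(t)=\ell_i^*(-2n\lambda t)/(2n\lambda)$, where $\ell_i^*$ is the convex conjugate.

> **Algorithm 2** (Uniform sampling, damping $\sigma>0$). Set $\beta=0$ and $\alpha=0$, and maintain $r=G\alpha-K_{np}^{\mathsf T}\beta$. At each iteration, a fair coin selects one of two steps.
>
> - *Data step.* Draw $i$ uniformly. Add to $\beta_i$ the minimizer of
> $$m_i(\delta):=\psi_i(\beta_i+\delta)-\psi_i(\beta_i)+\delta\,(K_{np}\alpha)_i+(1+\sigma/2)\delta^2 .$$
> - *Landmark step.* Draw $j$ uniformly. Subtract $r_j/(1+\gamma)$ from $\alpha_j$.

**Computation and communication.** An iteration of either algorithm uses at most $2p$ kernel evaluations and $O(p)$ arithmetic, plus one scalar minimization in Algorithm 2. The memory beyond the data is $O(n+p)$.

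The indices in Algorithm 2 do not depend on the iterates, so $b$ consecutive iterations can be executed exactly as one distributed block. The indices are drawn first, and the corresponding entries of $K_{np}\alpha$ and $r$ are collected in parallel. One machine performs the $b$ scalar updates, using only kernel values among the selected points. Then $r$ is updated in parallel. This divides the number of communication rounds by $b$.

## 4 Optimization rates

We now state our results. Their proofs are in the appendices.

**Known convergence rates.** On a symmetric system with matrix $S\succeq I$, randomized Gauss–Seidel needs $O(\operatorname{Tr}(S)\log\epsilon^{-1})$ steps [LL10]. For the nonsymmetric matrix $M$, row-sampling and variance-reduced methods have bounds that scale with $\|M\|_F^2$, or with $\sqrt{n+p}\,\|M\|_F$ after acceleration [LL10, PB16, ZX17, ACW22]. Under (6), $\|B\|_F^2$ can be as large as $p/(\lambda\gamma)$. So these bounds applied to (3) still contain the product.

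### 4.1 An additive rate for quasi-definite systems

**Theorem 4.1.** *In the setting of Section 3.1, let $w_*=M^{-1}g$ and suppose that*
$$0<\eta\le\min\left\{\frac1{8\|S\|},\ \frac1{8\|C\|},\ \frac b{25\,(s+\operatorname{Tr}C)}\right\}.$$
*Then the iterates of (5) satisfy*
$$\mathbb E\|w^\tau-w_*\|^2\le\frac{3\sqrt s}{\eta}\Big(1-\frac\eta2\Big)^\tau\|w^0-w_*\|^2 .$$

With $s_i=S_{ii}$ and the largest allowed step, the number of iterations is
$$\widetilde O\left(\|S\|+\|C\|+\frac{\operatorname{Tr}S+\operatorname{Tr}C}{b}\right).$$
For $b=1$ this is $\widetilde O(\operatorname{Tr}S+\operatorname{Tr}C)$. Running coordinate descent on $S$ directly would require a solve with $C$ at every step. The theorem charges for one such solve in total.

The proof treats each update as its mean plus an error. An error in one coordinate creates later residuals in all coordinates, and those residuals set the size of later errors. We record this feedback in a nonnegative matrix $H$, and must show that $H$ is small.

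The key observation is that $M^{\mathsf T}=JMJ$ for a diagonal sign matrix $J$. An error at one coordinate therefore affects a second exactly as much as an error at the second affects the first. This symmetry converts an ordinary energy estimate into the bound $H_{11}\preceq\operatorname{diag}(S_{11},\dots,S_{nn})$ on the leading block. For the trailing block we control only the sum of the entries. Sampling by squared residuals makes that sum sufficient.

### 4.2 Rates for Nyström regression

**Theorem 4.2.** *For every kernel with $k(x,x)\le1$, all data and landmarks, and all $\lambda,\gamma>0$, Algorithm 1 satisfies*
$$\mathbb E F(\alpha^\tau)\le(1+\epsilon)F_*\qquad\text{whenever}\qquad \tau\ge50N\log(20N^4/\epsilon).$$

Dual coordinate ascent on $p$ bounded random features takes $\widetilde O(n+1/\lambda)$ steps of cost $O(p)$ [SZ13]. Theorem 4.2 gives the same bound as soon as $\gamma\ge p\min\{\lambda,1/n\}$. If $\lambda\ge1/n$ and $\gamma\ge p/n$, then $N\le4n$. Both choices of $\lambda$ analyzed in [TRVR16] satisfy $\lambda\ge 1/n$. Table 1 compares the bounds in this regime.

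| Method | Work | Work at $\lambda=1/n,\ \gamma=1$ | Memory |
|---|---|---|---|
| Block coordinate descent on (2) [TRVR16] | $np/(\lambda\gamma)$ | $n^2p$ | $n$ |
| Conjugate gradients on (2) | $np\sqrt{p/(\lambda\gamma)}$ | $(np)^{3/2}$ | $n$ |
| Accelerated stochastic methods | $np+p\sqrt{np/(\lambda\gamma)}$ | $np^{3/2}$ | $n$ |
| Factored preconditioners [RCR17, DEF+23] | $np+p^3$ | $np+p^3$ | $n+p^2$ |
| **Algorithm 1** | $np+p/\lambda+p^2/\gamma$ | $np$ | $n$ |

*Table 1: Bounds for $1/n\le\lambda\le1$ and $p/n\le\gamma\le1$, up to logarithmic factors. Work counts kernel evaluations and arithmetic. The first row uses blocks of logarithmic size.*

At high accuracy, order $np$ kernel evaluations are necessary. Take $\lambda=1/n$, $\gamma\le1$ and $y=\mathbf 1$, and let the landmarks be $p\le n/2$ of $n$ orthonormal examples. Replacing another example by a copy of $z_j$ changes one entry of $K_{np}$. It also moves the $j$-th coordinate of $\alpha_*$ from $1/(2+\gamma)$ to $2/(3+\gamma)$, a distance of at least $1/6$. Here $F(\alpha)-F_*\ge\frac2n\|\alpha-\alpha_*\|^2$ and $F_*\le1$, so any solution with $\epsilon<1/(72n)$ detects the change. Detecting it is an unstructured search among $(n-p)p$ entries.

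When the landmarks approximate the kernel well, uniform sampling is enough and the loss need not be quadratic.

**Theorem 4.3.** *Let $F$ be defined with smooth losses as in Section 3.2, and let $\sigma\ge10\,\frac\Delta n\,(p+p/\gamma)$ be positive. Then Algorithm 2 satisfies*
$$\mathbb EF(\alpha^\tau)-F_*\le2\Big(1+\frac1\lambda\Big)\Big(1-\frac1{4(N+\sigma/\lambda)}\Big)^\tau F_* .$$
*If the landmarks are drawn uniformly without replacement from the examples, then with probability at least $1-\zeta$ one may take $\sigma=10(1+1/\gamma)\max\{2\gamma,\,16\log(n/\zeta)\}$.*

For example, with random landmarks and $\gamma=1$, Nyström logistic regression takes $\widetilde O(n+1/\lambda)$ iterations. These can be grouped into $\widetilde O((n+1/\lambda)/b)$ distributed rounds for any $b\le n$.

### 4.3 Linear versus quadratic formulations

The product in the bound of [TRVR16] cannot be removed by a better analysis or by better blocks.

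**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $1\le b\le cp$ and $p\lambda\le\gamma\le p/40$. There is a distribution over data sets with $k(x,x)\le1$ and labels $\pm1$ such that, for any $p$ landmark indices chosen independently of the data, the following holds with probability at least $0.9$. Every sequence that starts at $\alpha^0=0$ and minimizes (1) exactly over at most $b$ coordinates per step has*
$$F(\alpha^\tau)>2F_*\qquad\text{for all}\qquad\tau\le\frac{c\,p}{\lambda\gamma\,b^2\log(ep/b)} .$$

The blocks may be random, fixed, greedy, or chosen with knowledge of the solution. For $\lambda=1/n$ and $\gamma=1$, block coordinate descent on (2) needs $\Omega\big(n/(b\log(ep/b))\big)$ epochs of $p/b$ blocks to come within a factor of two of the optimum. On the same instance, Algorithm 1 needs the kernel evaluations of $O(\log n)$ epochs.

## 5 Conclusion

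The regularized Nyström estimator can be computed by coordinate updates with the same time and memory bounds as a random features model, for any landmarks.

Our bounds depend on $1/\gamma$, so they do not cover a $\gamma$ at the level of machine precision. They are also unaccelerated, and accelerated methods can be faster when $\lambda$ is far below $1/n$. We do not know whether the dependence on $\Delta$ can be removed for non-quadratic losses. We have not run experiments or optimized the constant in the step size.

## A Proof of Theorem 4.1

**Notation.** Let $\Pi_1$ and $\Pi_2$ project onto the first $n$ and the last $p$ coordinates. Subscripts $11,12,21,22$ denote the corresponding blocks. Put
$$J=\Pi_1-\Pi_2,\qquad R=I-\eta M,\qquad\theta=1-\eta/2,\qquad P=\tfrac12(M^{-1}+M^{-\mathsf T}).$$

**Basic estimates.** The matrix $JM$ is symmetric, so $M^{\mathsf T}=JMJ$. The symmetric part of $M$ is $\operatorname{diag}(A,C)\succeq I$. Hence $M$ is invertible, $\|M^{-1}\|\le1$, and
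$$P=M^{-\mathsf T}\operatorname{diag}(A,C)\,M^{-1}\succeq M^{-\mathsf T}M^{-1}.\tag{7}$$
Since $M^{-\mathsf T}=JM^{-1}J$, the matrix $P$ is the block diagonal part of $M^{-1}$. The leading block of $M^{-1}$ is $S^{-1}$, and $P\succeq0$. Therefore
$$P\succeq\operatorname{diag}(S^{-1},0)\succeq8\eta\,\Pi_1 .\tag{8}$$
Finally, $\|A\|\le\|S\|$ and $\|B\|^2\le\|C\|\,\|BC^{-1}B^{\mathsf T}\|\le\|C\|\,\|S\|$. This gives
$$\eta\|M\|\le\eta\max\{\|A\|,\|C\|\}+\eta\|B\|\le\tfrac14 .\tag{9}$$

**The mean iteration.** For symmetric $Q$, define
$$\mathcal L(Q)=M^{-\mathsf T}Q+QM^{-1}-\eta Q-\tfrac12M^{-\mathsf T}QM^{-1}.$$
Expanding both sides shows that
$$R^{\mathsf T}QR=\theta Q-\eta\,M^{\mathsf T}\mathcal L(Q)\,M .\tag{10}$$
Thus $\mathcal L(Q)$ measures, in terms of the residual, how much a mean step gains beyond the contraction factor $\theta$. We first invert $\mathcal L$.

**Lemma A.1.** *Let $T_t=MR^t$ and $c_t=\eta\,\theta^{-t-1}$. The series*
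$$\mathcal Q(W)=\sum_{t\ge0}c_t\,T_t^{\mathsf T}WT_t$$
*converges for every symmetric $W$. The map $\mathcal Q$ preserves the semidefinite order and is the inverse of $\mathcal L$. Moreover,*
$$\mathcal Q(P)\preceq I-\eta JM,\tag{11}$$
$$\mathcal Q(\Pi_2)\preceq3\mathcal Q(\Pi_1)-JM .\tag{12}$$

*Proof.* Using $JM=M^{\mathsf T}J$, we find $\mathcal L(JM)=2J-\eta JM-\frac12JM^{-1}$. By (9), the last two terms have total norm less than one. So
$$\mathcal L(JM)\preceq2J+I=3\Pi_1-\Pi_2 .\tag{13}$$
By (7), $\mathcal L(I)\succeq\frac32P-\eta I$. Put $Q_0=I-\eta JM$, so that $\frac34I\preceq Q_0\preceq\frac54I$. Then (13) and (8) give
$$\mathcal L(Q_0)\succeq\tfrac32P-\eta I-\eta(3\Pi_1-\Pi_2)=\tfrac32P-4\eta\Pi_1\succeq P .\tag{14}$$
By (10), (14) and (7),
$$R^{\mathsf T}Q_0R\preceq\theta Q_0-\eta I\preceq(\theta-\tfrac45\eta)Q_0.$$
Hence $\theta^{-t/2}R^t$ tends to zero geometrically, and the series converges.

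Shifting the index in the series gives $R^{\mathsf T}\mathcal Q(W)R=\theta\mathcal Q(W)-\eta M^{\mathsf T}WM$. Comparing with (10) yields $\mathcal L(\mathcal Q(W))=W$. The space of symmetric matrices is finite dimensional, so $\mathcal Q=\mathcal L^{-1}$. Each term of the series preserves order. Applying $\mathcal Q$ to (14) and (13) proves (11) and (12). ∎

We now introduce the feedback matrix $H\in\mathbb R^{(n+p)\times(n+p)}$, with entries
$$H_{lm}=\sum_{t\ge0}c_t\,(T_t)_{lm}^2 .$$
Each $T_t$ is a polynomial in $M$, so $T_t^{\mathsf T}=JT_tJ$. Consequently $H$ is symmetric, and so is the leading block $Y_t:=(T_t)_{11}$. For every vector $f\in\mathbb R^{n+p}$,
$$\text{the diagonal of }\mathcal Q(\operatorname{diag}f)\text{ equals }Hf .\tag{15}$$
The next lemma is the main step.

**Lemma A.2.** *For every $x\in\mathbb R^n$,*
$$x^{\mathsf T}H_{11}x\le\sum_{i=1}^nS_{ii}\,x_i^2 .$$
*In addition, $H_{12}\mathbf 1\le3H_{11}\mathbf 1$ and $\mathbf 1^{\mathsf T}H_{22}\mathbf 1\le3\cdot\mathbf 1^{\mathsf T}H_{12}\mathbf 1+\operatorname{Tr}C$.*

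*Proof.* By (8) and (11), $\mathcal Q(\operatorname{diag}(S^{-1},0))\preceq I-\eta JM$. The leading block of this inequality is
$$\sum_tc_t\,Y_tS^{-1}Y_t\preceq I-\eta A\preceq I .\tag{16}$$
Let $X=\operatorname{diag}x$ and $Z_t=S^{-1/2}Y_tXS^{1/2}$. Because $Y_t$ is symmetric,
$$\sum_{i,i'}x_ix_{i'}(Y_t)_{ii'}^2=\operatorname{Tr}(Y_tXY_tX)=\operatorname{Tr}(Z_t^2)\le\|Z_t\|_F^2=\operatorname{Tr}\big(S^{1/2}X\,Y_tS^{-1}Y_t\,XS^{1/2}\big).$$
Multiply by $c_t$, sum over $t$, and use (16). The result is $x^{\mathsf T}H_{11}x\le\operatorname{Tr}(SX^2)$, which is the first claim.

For the other two, take the diagonal of (12) and use (15):
$$(H_{12}\mathbf 1)_i\le3(H_{11}\mathbf 1)_i-A_{ii},\qquad(H_{22}\mathbf 1)_j\le3(H_{21}\mathbf 1)_j+C_{jj}.$$
Drop $-A_{ii}$ from the first inequality, and sum the second over $j$. ∎

These bounds let us build a quadratic form whose gain in (10) covers the sampling variance.

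**Lemma A.3.** *Put $a=\eta/b$. There is $x\in\mathbb R^n$ such that $W=\operatorname{diag}(x_1,\dots,x_n,1,\dots,1)$ and $Q=\mathcal Q(W)$ satisfy*
$$\frac{a\,Q_{ii}}{q_i}\le x_i\quad(1\le i\le n),\qquad2a\sum_{j=1}^pQ_{n+j,n+j}\le1,\qquad\tfrac12I\preceq Q\preceq\frac{3\sqrt s}{2\eta}I .$$

*Proof.* Give $\mathbb R^n$ the inner product $\langle x,x'\rangle_q=\sum_iq_ix_ix_i'$, so that $\|\mathbf 1\|_q=1$. Define
$$\Gamma=\operatorname{diag}(q)^{-1}H_{11},\qquad v=\operatorname{diag}(q)^{-1}H_{12}\mathbf 1 .$$
The operator $\Gamma$ is self-adjoint for this inner product and has nonnegative entries. By Lemma A.2,
$$|\langle x,\Gamma x\rangle_q|\le|x|^{\mathsf T}H_{11}|x|\le\sum_is_ix_i^2=s\|x\|_q^2 .$$
So $\|\Gamma\|_q\le s$. The same lemma gives $0\le v\le3\Gamma\mathbf 1$, and hence
$$\|v\|_q\le3s,\qquad\mathbf 1^{\mathsf T}H_{22}\mathbf 1\le3\langle\mathbf 1,v\rangle_q+\operatorname{Tr}C\le9s+\operatorname{Tr}C .$$

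Since $as\le1/25$, we may define $x=\sum_{m\ge0}(a\Gamma)^m(\mathbf 1+av)$. Then
$$x=\mathbf 1+a(\Gamma x+v),\qquad x\ge\mathbf 1,\qquad\|x\|_q\le\frac{1+3/25}{1-1/25}=\frac76 .$$
By (15), $aQ_{ii}/q_i=a(\Gamma x+v)_i=x_i-1$, which proves the first claim. By (15) again,
$$\sum_jQ_{n+j,n+j}=\langle v,x\rangle_q+\mathbf 1^{\mathsf T}H_{22}\mathbf 1\le\tfrac72s+9s+\operatorname{Tr}C\le\tfrac{25}2(s+\operatorname{Tr}C)\le\frac1{2a}.$$

For the last claim, note that $s_i\ge1$, so $q_i\ge1/s$ and $I\preceq W\preceq\frac76\sqrt s\,I$. From $\mathcal L(I)\preceq2P\preceq2I$ we get $\mathcal Q(I)\succeq\frac12I$. From (12), (8), (11) and (9),
$$\mathcal Q(I)\preceq4\mathcal Q(\Pi_1)-JM\preceq\frac{I-\eta JM}{2\eta}-JM\preceq\frac7{8\eta}I .$$
Since $\frac76\cdot\frac78<\frac32$, the bounds on $Q$ follow. ∎

*Proof of Theorem 4.1.* Condition on the current iterate and put $u=w-w_*$, so that $Mu=(\rho,r)$. By (5), the next error is $u^+=Ru-\eta\xi$, where $\xi$ has mean zero. The two blocks of $\xi$ are independent, and each is an average of $b$ independent centered terms.

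Take $Q$ and $W$ from Lemma A.3. Since $Q\succeq0$, we may bound variances by second moments. Also $r_j^2/\pi_j\le2\|r\|^2$ by (4). Therefore
$$\eta^2\,\mathbb E\,\xi^{\mathsf T}Q\xi\le\eta a\Big(\sum_i\frac{Q_{ii}\rho_i^2}{q_i}+\sum_j\frac{Q_{n+j,n+j}\,r_j^2}{\pi_j}\Big)\le\eta\Big(\sum_ix_i\rho_i^2+\|r\|^2\Big)=\eta\,(Mu)^{\mathsf T}W(Mu).$$
On the other hand, (10) and $\mathcal L(Q)=W$ give
$$\|Ru\|_Q^2=\theta\|u\|_Q^2-\eta\,(Mu)^{\mathsf T}W(Mu).$$
Adding the two yields $\mathbb E\|u^+\|_Q^2\le\theta\|u\|_Q^2$. The matrix $Q$ does not depend on the iterate, so this inequality can be iterated. The bounds on $Q$ in Lemma A.3 finish the proof. ∎

## B Proofs for Section 4.2

### B.1 Derivation of the rates

*Proof of Theorem 4.2.* Under (6), Algorithm 1 is iteration (5) with $b=1$ and $s=n+1/\lambda$. We have $\|S\|\le s$ and $\|C\|\le\operatorname{Tr}C\le p+p/\gamma$. So $\eta=1/(25N)$ is allowed in Theorem 4.1, and $\|S\|\,\|C\|\le N^2/4$.

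Put $u_2=\sqrt\gamma(\alpha-\alpha_*)$. Since $\|BC^{-1/2}\|^2=\|S\|-1$, we have $B^{\mathsf T}B+C\preceq\|S\|C$. Hence
$$F(\alpha)-F_*=\lambda\,u_2^{\mathsf T}(B^{\mathsf T}B+C)u_2\le\frac{\lambda N^2}4\|w-w_*\|^2 .$$
At the start $w^0=0$, and
$$\lambda\|w_*\|^2=\frac1n\|y-K_{np}\alpha_*\|^2+\lambda\gamma\|\alpha_*\|^2\le F_* .$$
Theorem 4.1 now gives
$$\mathbb EF(\alpha^\tau)-F_*\le\frac{N^2}4\cdot75N^{3/2}\,e^{-\tau/(50N)}F_*\le20N^4e^{-\tau/(50N)}F_* .\qquad∎$$

*Proof of Theorem 4.3.* Each $\psi_i$ is $n\lambda$-strongly convex, and $\psi_i(0)\le0$ because $\ell_i\ge0$. Define
$$D(\beta)=\sum_i\psi_i(\beta_i)+\tfrac12\beta^{\mathsf T}\widehat K\beta,$$
with minimizer $\beta_*$ and value $D_*$. Fenchel duality gives $F_*=-2\lambda D_*$ and $G\alpha_*=K_{np}^{\mathsf T}\beta_*$. We track
$$V=D(\beta)-D_*+\tfrac12r^{\mathsf T}G^{-1}r,$$
whose initial value is at most $F_*/(2\lambda)$. Put $v=K_{np}G^{-1}r=K_{np}\alpha-\widehat K\beta$. By Lemma B.1, $\|v\|^2\le(\Delta/\gamma)\|r\|^2$ and $\widehat K_{ii}\le1$.

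Consider a data step. Adding $\delta$ to $\beta_i$ changes $V$ by
$$\psi_i(\beta_i+\delta)-\psi_i(\beta_i)+\delta(K_{np}\alpha)_i-2\delta v_i+\delta^2\widehat K_{ii}\ \le\ m_i(\delta)+\frac2\sigma v_i^2 .$$
The algorithm minimizes $m_i$, and for every $\delta$,
$$m_i(\delta)\le\psi_i(\beta_i+\delta)-\psi_i(\beta_i)+\delta(\widehat K\beta)_i+(1+\sigma)\delta^2+\frac{v_i^2}{2\sigma}.$$
Substitute $\delta=t\,d_i$, where $d=\beta_*-\beta$ and $t=n\lambda/(n\lambda+2+2\sigma)$. Strong convexity of $\psi_i$ contributes $-\frac{n\lambda}2t(1-t)d_i^2$, which cancels $(1+\sigma)t^2d_i^2$. So
$$\min_\delta m_i(\delta)\le t\big[\psi_i(\beta_{*,i})-\psi_i(\beta_i)+d_i(\widehat K\beta)_i\big]+\frac{v_i^2}{2\sigma}.$$
By convexity of the quadratic part of $D$, the brackets sum to at most $D_*-D(\beta)$. The expected change of $V$ in a data step is therefore at most
$$-\frac tn\big(D(\beta)-D_*\big)+\frac{5\|v\|^2}{2\sigma n}\ \le\ -\frac tn\big(D(\beta)-D_*\big)+\frac{\|r\|^2}{4p(1+\gamma)},$$
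where we used the hypothesis on $\sigma$.

Since $G_{jj}\le1+\gamma$, the expected change in a landmark step is at most $-\|r\|^2/(2p(1+\gamma))$. Average the two steps and use $\|r\|^2\ge\gamma\,r^{\mathsf T}G^{-1}r$:
$$\mathbb EV^+\le\Big(1-\frac12\min\Big\{\frac tn,\ \frac\gamma{2p(1+\gamma)}\Big\}\Big)V\le\Big(1-\frac1{4(N+\sigma/\lambda)}\Big)V .$$

It remains to pass from $V$ to $F$. Smoothness and $\|\widehat K\|\le n$ give $F(\alpha)-F_*\le(1+\lambda)\|\alpha-\alpha_*\|_G^2$. Also $\alpha-\alpha_*=G^{-1}r-G^{-1}K_{np}^{\mathsf T}d$, and $D(\beta)-D_*\ge\frac12d^{\mathsf T}\widehat Kd$. Hence
$$\|\alpha-\alpha_*\|_G^2\le2r^{\mathsf T}G^{-1}r+2d^{\mathsf T}\widehat Kd\le4V .$$
This proves the rate. The choice of $\sigma$ for random landmarks follows from Lemma B.2. ∎

### B.2 Supporting lemmas

**Lemma B.1.** *For any landmarks, $0\preceq\gamma K_{np}G^{-2}K_{np}^{\mathsf T}\preceq K-\widehat K$.*

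*Proof.* The joint kernel matrix of the examples and landmarks is positive semidefinite. Multiply it by $[\,I,\ -K_{np}G^{-1}]$ on the left and by the transpose on the right. Since $K_{pp}=G-\gamma I$, the result is $K-\widehat K-\gamma K_{np}G^{-2}K_{np}^{\mathsf T}$. ∎

The next bound is of a standard type [Bac13, AM15]. We use the following consequence of the matrix Chernoff inequality [Tro11, Theorem 2.2]. Draw $p$ matrices without replacement from a finite family of positive semidefinite $n\times n$ matrices with mean $I$ and norms at most $L$. Then their average is $\succeq\frac12I$ except with probability $ne^{-p/(8L)}$.

**Lemma B.2.** *If the landmarks are drawn uniformly without replacement from the examples, then with probability at least $1-\zeta$,*
$$\Delta\le\frac np\max\{2\gamma,\ 16\log(n/\zeta)\}.$$

*Proof.* Let $\phi_i$ be the columns of $K^{1/2}$, so that $\|\phi_i\|\le1$. Let $\Sigma=K/n$ and $\widehat\Sigma$ be the averages of $\phi_i\phi_i^{\mathsf T}$ over all examples and over the landmarks. Put $\nu=16\log(n/\zeta)/p$.

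We claim that $\Sigma\preceq2\widehat\Sigma+\nu I$ with probability at least $1-\zeta$. This is trivial if $\nu\ge1$. Otherwise it follows from the Chernoff bound applied to the matrices
$$(\Sigma+\nu I)^{-1/2}(\phi_i\phi_i^{\mathsf T}+\nu I)(\Sigma+\nu I)^{-1/2},$$
which have mean $I$ and norms at most $2/\nu$.

On this event, $K\preceq n\max\{2/p,\nu/\gamma\}\,(p\widehat\Sigma+\gamma I)$. The Woodbury identity gives $K-\widehat K=\gamma K^{1/2}(p\widehat\Sigma+\gamma I)^{-1}K^{1/2}$, and the lemma follows. ∎

## C Proof of Theorem 4.4

We use two facts about matrices of independent random signs [Ver12, Theorems 5.39 and 5.65]. There is an absolute constant $c_0$ such that each of the following holds with probability at least $0.99$.

- If the matrix is $m\times m'$ with $m\ge c_0m'$, its smallest singular value is at least $\sqrt{m/2}$.
- If the matrix $\Psi$ is $d\times p$ with $d\ge c_0b\log(ep/b)$, then $\|\Psi\delta\|^2\ge\frac d2\|\delta\|^2$ for every $\delta$ with at most $b$ nonzero entries.

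**The instance.** Let $d=\lceil c_0b\log(ep/b)\rceil$. If $c$ is small enough, then $b\le cp$ implies $p\ge c_0(d+1)$. Put $\mu=20\sqrt{\lambda\gamma/p}$. The hypotheses on $\gamma$ give $20\lambda\le\mu\le\frac12$.

Let $U=[\,\Xi,\ y\,]$ be an $n\times(d+1)$ matrix of independent signs, whose last column is the label vector. Take the linear kernel with Gram matrix
$$K=\frac1{2d}\,\Xi\Xi^{\mathsf T}+\mu\,yy^{\mathsf T}.$$
Its diagonal is at most one. Let $U_0=[\,\Xi_0,\ y_0\,]$ consist of the landmark rows. With probability at least $0.97$, the first fact holds for $U$ and $U_0$, and the second holds for $\Xi_0^{\mathsf T}$. We work on this event.

We have $K_{np}\alpha=U\big(\frac1{2d}\Xi_0^{\mathsf T}\alpha,\ \mu y_0^{\mathsf T}\alpha\big)$ and $y=Ue_{d+1}$. Hence, for every $\alpha$ and every $b$-sparse $\delta$,
$$F(\alpha)\ge\tfrac12(1-\mu y_0^{\mathsf T}\alpha)^2,\qquad\frac1n\|K_{np}\delta\|^2\ge\frac{\|\Xi_0^{\mathsf T}\delta\|^2}{8d^2}\ge\frac{\|\delta\|^2}{16d}.\tag{17}$$

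**The optimal value.** Let $\bar\alpha=\mu^{-1}U_0(U_0^{\mathsf T}U_0)^{-1}e_{d+1}$. Then $\Xi_0^{\mathsf T}\bar\alpha=0$ and $y_0^{\mathsf T}\bar\alpha=1/\mu$. So $K_{np}\bar\alpha=y$ and $\bar\alpha^{\mathsf T}K_{pp}\bar\alpha=1/\mu$. Also $\|\bar\alpha\|^2\le2/(p\mu^2)$. Therefore
$$F_*\le\frac\lambda\mu+\frac{2\lambda\gamma}{p\mu^2}\le\frac1{20}+\frac1{200}<\frac1{16}.$$

**The iterates.** Let $\delta^t=\alpha^{t+1}-\alpha^t$. Exact minimization over a block gives
$$F(\alpha^t)-F(\alpha^{t+1})=\frac1n\|K_{np}\delta^t\|^2+\lambda\|\delta^t\|_G^2 .$$
Since $F(0)=1$, the second part of (17) yields $\sum_t\|\delta^t\|^2\le16d$. By Cauchy–Schwarz,
$$|y_0^{\mathsf T}\alpha^\tau|\le\sqrt b\sum_{t<\tau}\|\delta^t\|\le4\sqrt{bd\,\tau}.$$
Suppose that $\tau\le1/(64\mu^2bd)=p/(25600\,\lambda\gamma\,bd)$. Then $\mu|y_0^{\mathsf T}\alpha^\tau|\le\frac12$, and the first part of (17) gives $F(\alpha^\tau)\ge\frac18>2F_*$. Substituting the value of $d$, and decreasing $c$ if necessary, completes the proof. ∎
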